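# RETURN SETS OF A SHARED POLICY: AN EXACT CHARACTERIZATION FOR FEDERATED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy shared by $K$ environments earns a vector of $K$ returns. The set of attainable vectors determines the worst-case objective of federated reinforcement learning (FRL), its saddle-point relaxation, and the optimal dual weights. This set is known to be non-convex in general, and we ask which sets actually occur. For stationary policies in finite-horizon tabular environments, we prove that a set with nonempty interior occurs if and only if it is compact, semialgebraic, and connected by analytic paths. It suffices to use $K$ binary decision states, which is the minimum, and environments that differ arbitrarily little in one scalar parameter. The main step is geometric: every such subset of $\mathbb R^K$ is a polynomial image of the $K$-dimensional closed ball. This settles the full-dimensional case of a problem of Fernando and Ueno, with the optimal dimension. As consequences, we characterize all Pareto fronts and all dual objectives of minimax FRL.

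## 1 INTRODUCTION

In FRL with heterogeneous environments, one policy must serve several agents whose transition kernels differ (Jin et al., 2022; Labbi et al., 2026). Adaptive minimax policy optimization (AMPO; Anonymous, 2026) aims to maximize the smallest of their returns, and does so through a saddle-point relaxation. Its authors observe that the relaxation can be strict, because the return vectors of a shared policy need not form a convex set.

This observation leaves open what structure the set does have. One might hope that it has no holes, that its Pareto front is connected, or that its boundary comes from a restricted class of surfaces. One might hope for more when the environments are small perturbations along one parameter, as in the AMPO experiments.

We show that, for sets with interior, there is no structure beyond three elementary conditions. The difficulty is exactness. Returns are polynomial in the policy, and a polynomial approximation of a parametrization typically either crosses the boundary of the target set or fails to reach it. An exact realization must fold along the boundary, which can be singular and need not have a rational parametrization.

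Our contributions are as follows:

- We characterize the return sets with nonempty interior in the episodic model of AMPO, and realize each with the least possible number of policy parameters.
- We characterize the polynomial images of closed balls that have nonempty interior, and show that the ball can always have the same dimension as its image.
- We characterize Pareto fronts and dual objectives, with no assumption on dimension.
- We determine the role of the time limit. Exact universality fails if the policy sees the clock, but heterogeneity alone still produces every Pareto front approximately.

## 2 RELATED WORK

With common dynamics and several reward functions, occupancy measures show that the return vectors form a convex polytope, provided that the horizon is infinite or the policy may depend on time (Altman, 1999). Varying the initial state instead gives a possibly non-convex polytope (Dadashi et al., 2019). Under partial observability, the attainable occupancy measures form a semialgebraic set (Müller & Montúfar, 2022). For heterogeneous dynamics, Labbi et al. (2026) show that optimal shared policies may need randomization or time dependence, and Kitamura et al. (2026) give counterexamples to subgradient dominance and hardness results. These works establish properties and examples. We know of no converse that identifies which sets are return sets of a shared policy.

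The closest results are in real algebraic geometry. Following work of Kubjas et al. (2017), Fernando & Ueno (2023) ask which subsets of $\mathbb R^K$ are polynomial images of a closed ball, and how small its dimension can be. They treat two classes of sets connected by analytic paths. For finite unions of $K$-dimensional convex polytopes they obtain dimension $K$. For finite unions of *bricks*, which are pieces already equipped with suitable polynomial parametrizations, they obtain dimension $K+1$. Carbone & Fernando (2024), building on Fernando (2018), obtain a complete characterization for the much larger class of Nash maps, that is, analytic semialgebraic maps. To our knowledge, the polynomial problem has remained open for general full-dimensional sets.

Several of our ingredients are borrowed. Resolution of singularities and folding are used in the work on Nash images. Joining pieces along a path by interpolation and Weierstrass approximation is the strategy of Fernando & Ueno (2023). Lemma 1 is a generic projection argument in the style of Quillen (1973), and our removal of denominators is an affine modification (Kaliman & Zaidenberg, 1999). The new step is to prescribe finitely many derivatives along algebraic graphs in the domain, positioned so that all their conjugate branches lie outside it.

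Encodings of polynomials in decision processes with tied parameters are also known (Chonev, 2019; Gimbert et al., 2020). Our model has no tied parameters, so we store the necessary information in the elapsed time, which a stationary policy cannot observe (Pardo et al., 2018).

## 3 RETURN SETS

### 3.1 PROBLEM SETUP

We use the tabular version of the model of Anonymous (2026). A *family* consists of $K\ge2$ environments with kernels $P_1,\dots,P_K$. They have the same finite state and action spaces, real-valued reward $r$, initial distribution, horizon $T$, and discount $\gamma\in(0,1)$. For a stationary randomized policy $\pi(a\mid s)$, let

$$J_k(\pi):=\mathbb E_{\pi,P_k}\Big[\sum_{t=0}^{T-1}\gamma^t r(s_t,a_t)\Big],\qquad \mathcal J:=\big\{(J_1(\pi),\dots,J_K(\pi)):\pi\big\}. \tag{1}$$

We call $\mathcal J$ the *return set*. It has nonempty interior exactly when the $K$ policy gradients are linearly independent at some policy. Its *Pareto front* is its set of coordinatewise maximal points.

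The worst-case objective has optimal value $\max_{y\in\mathcal J}\min_k y_k$. The relaxation used by AMPO minimizes the *dual objective*

$$\Phi(\lambda):=\max_{y\in\mathcal J}\ \lambda\cdot y \tag{2}$$

over the probability simplex $\Delta_K$.

### 3.2 NECESSARY CONDITIONS

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. It is *connected by analytic paths* if any two of its points are joined within it by a path that is real analytic on a neighborhood of $[0,1]$.

The policies form a convex polytope, on which each $J_k$ is a polynomial of degree at most $T$. Hence $\mathcal J$ is compact, and it is semialgebraic by the Tarski–Seidenberg theorem. Segments between policies show that it is connected by analytic paths.

The last condition is stronger than connectedness. Consider the triangles

$$\{2|y_2|\le y_1\le1\}\quad\text{and}\quad\{2|y_1|\le y_2\le 1\},$$

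which meet at the origin. An analytic path through the origin has equal or opposite tangent rays on its two sides, so it cannot pass from one triangle to the other. Their union is therefore not a return set.

### 3.3 POLYNOMIAL RETURN MAPS

A *decision state* is a state at which the action affects the transition or the reward.

**Proposition 1 (Encoding a Polynomial Map).** *Let $F:\mathbb R^K\to\mathbb R^K$ be polynomial, let $\gamma\in(0,1)$, and let $\delta_1,\dots,\delta_K\in(-1,1)$ be distinct. There is a family with two actions, decision states $d_1,\dots,d_K$, and kernels $P_k=\bar P+\delta_kP'$ such that*

$$J_k(\pi)=F_k\big(\pi(1\mid d_1),\dots,\pi(1\mid d_K)\big)$$

*for all $k$ and $\pi$. Corresponding rows of $P_k$ and $P_l$ are within total variation distance $|\delta_k-\delta_l|/2$.*

It remains to decide which sets are polynomial images of a cube.

## 4 CHARACTERIZATION OF RETURN SETS

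Section 4.1 gives the characterization, and Section 4.2 applies it to the minimax problem. The proofs are in the appendices.

### 4.1 MAIN RESULTS

**Theorem 1 (Polynomial Images of a Ball).** *For a set $X\subset\mathbb R^K$ with nonempty interior, the following are equivalent.*

*(i) $X$ is compact, semialgebraic, and connected by analytic paths.*

*(ii) $X$ is a polynomial image of the cube $[0,1]^K$.*

*(iii) $X$ is a polynomial image of the closed unit ball of $\mathbb R^K$.*

*(iv) $X$ is a polynomial image of a closed ball of some dimension.*

To prove (ii), we cover $X$ by finitely many local folds and arrange them along one axis of the cube. We show that each fold keeps covering its part of $X$ under perturbations that vanish to high order on its crease. We then match these orders exactly by algebraic interpolation, and approximate only the remainder.

**Theorem 2 (Return Sets).** *A set $X\subset\mathbb R^K$ with nonempty interior is the return set of some family if and only if it is compact, semialgebraic, and connected by analytic paths.*

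*In that case, for any $\gamma\in(0,1)$ and any distinct $\delta_1,\dots,\delta_K\in(-1,1)$, the family can be taken as in Proposition 1, with every point of $X$ attained by a policy of full support. No family with two actions and fewer than $K$ decision states has return set $X$.*

For example, an annulus and every semialgebraic convex body are attained exactly by tabular softmax policies. The $\delta_k$ can be the equally spaced levels of the AMPO experiments, at any perturbation strength in $(0,1)$. If a reward bound is prescribed, dividing the rewards by a constant realizes a rescaled copy of $X$.

**Sharpness.** The assumption of nonempty interior cannot be dropped. Polynomials satisfying $J_1^2+J_2^2=1$ are constant, so a circular arc is not a return set.

The horizon must also depend on $X$. Let $X=\{0\le y_1\le1,\ 0\le y_2\le y_1^n\}$. Along a segment from a policy with return $(0,0)$ to one with $J_2>0$, the function $J_2$ is a nonzero polynomial that vanishes to order at least $n$. Hence $T\ge n$.

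### 4.2 PARETO FRONTS AND DUAL OBJECTIVES

Conditions on dimension and connectedness disappear when dominated return vectors are ignored.

**Corollary 1 (Fronts and Dual Objectives).**

*(i) A set is the Pareto front of some family if and only if it is the set of maximal points of a nonempty compact semialgebraic subset of $\mathbb R^K$.*

*(ii) A function on $\Delta_K$ is the dual objective of some family if and only if it is convex, Lipschitz, and semialgebraic.*

*In both cases the family can be taken as in Proposition 1.*

The front can, for instance, consist of exactly the $K$ standard basis vectors. The worst-case value is then $0$, while the relaxed value is $1/K$. Taking $\Phi$ to be a distance function shows that the optimal dual weights can form any nonempty compact convex semialgebraic subset of $\Delta_K$.

## 5 POLICIES THAT SEE THE CLOCK

Proposition 1 uses the fact that a stationary policy does not know how much time remains. Our final result describes what changes without this feature.

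**Proposition 2 (Other Policy Conventions).** *Consider either time-dependent Markov policies with a finite horizon, or stationary policies with an infinite discounted horizon.*

*(i) Every nonempty slice $\mathcal J\cap\{y_k=c\}$ is connected.*

*(ii) For every nonempty finite $Y\subset\mathbb R^K$ and $\epsilon>0$, some family with deterministic kernels satisfies*

$$Y\subset\mathcal J\subset Y+\epsilon\mathbf 1-\mathbb R_+^K .$$

By (i), an annulus is not a return set of two environments under these conventions. By (ii), applied to a finite net, the region dominated by any nonempty compact set can still be approximated arbitrarily well. This effect is due to heterogeneous dynamics, since common dynamics would give a convex set.

## 6 CONCLUSION

We identified the full-dimensional return sets, the Pareto fronts, and the dual objectives of a shared stationary policy in episodic FRL. Any further geometric property of these objects requires an additional assumption, and a one-parameter form of heterogeneity is not enough. Our construction gives no useful bound on the horizon or the total number of states. Lower-dimensional return sets, and an exact description under the conventions of Section 5, remain open.

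## A PROOF OF PROPOSITION 1

Let $p_k:=(1+\delta_k)/2$ and $b_{kc}:=\binom{K-1}{c}p_k^c(1-p_k)^{K-1-c}$ for $0\le c<K$. The matrix $(b_{kc})$ is invertible, because the Bernstein polynomials form a basis and the $p_k$ are distinct. Hence $F_k=\sum_c b_{kc}G_c$ for some polynomials $G_c$.

Let $n\ge1$ bound their degrees in each variable. Expanding in the Bernstein basis gives functions $\beta_c$ on $\{0,\dots,n\}^K$ with

$$G_c(x)=\mathbb E\,\beta_c(N),\qquad N_j\sim\mathrm{Bin}(n,x_j)\ \text{independently}.$$

Put $W:=(n+1)^K$ and $\langle N\rangle:=\sum_jN_j(n+1)^{j-1}$. The map $N\mapsto\langle N\rangle$ is a bijection onto $\{0,\dots,W-1\}$.

**Dynamics.** The process starts at $d_1$ and repeats a lap with three parts.

1. For $j=1,\dots,K$, action $0$ at $d_j$ leads to $d_{j+1}$ in one step. Action $1$ leads there along a deterministic path of $1+(n+1)^{j-1}$ steps.
2. From $d_{K+1}$, the environment makes $K-1$ independent trials, one per step, and records the numbers of trials and successes in the state. The success probability in environment $k$ is $p_k$. After the last trial the state is $(c,0)$, where $c$ is the number of successes.
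3. The process moves along the corridor $(c,0),\dots,(c,W)$ and then returns to $d_1$.

Only the trials depend on $k$, so the kernels have the stated form and distances.

Let $N_j$ count the choices of action $1$ at $d_j$ in the first $n$ laps. The corridor of lap $n$ is entered at time $\tau+\langle N\rangle$, where $\tau:=(n-1)(2K+W)+2K-1$. Set $T:=\tau+W$. The episode then ends after exactly $W-\langle N\rangle\in\{1,\dots,W\}$ states of that corridor.

**Rewards.** Define $R_c(0)=R_c(W+1)=0$ and

$$R_c(W-\langle N\rangle):=\gamma^{-\tau-\langle N\rangle}\beta_c(N).$$

Give state $(c,i)$ the reward $\gamma^{-i}(R_c(i+1)-R_c(i))$, and all other states reward zero.

By telescoping, each complete corridor contributes zero to the discounted return, and the last corridor contributes $\beta_c(N)$. Its index $c$ is independent of $N$ and has distribution $(b_{kc})_c$. With $x_j=\pi(1\mid d_j)$, we obtain $J_k(\pi)=\sum_cb_{kc}G_c(x)=F_k(x)$. ∎

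## B PROOF OF THEOREM 1

A Chebyshev polynomial of large degree maps both $[-1,1]$ and $[-K^{-1/2},K^{-1/2}]$ onto $[-1,1]$. Applied to each coordinate, it maps the unit ball onto a cube. Thus (ii) implies (iii), which implies (iv). The argument of Section 3.2 shows that (iv) implies (i).

We now assume (i) and prove (ii). Constants $c,C>0$ may change from line to line.

### B.1 TOOLS AND DEFINITIONS

We use three classical results.

**Resolution** (Hironaka, 1964; Bierstone & Milman, 1997). For a nonzero polynomial $g$ on $\mathbb R^K$, there are a nonsingular real algebraic variety $\mathcal M$ of dimension $K$ and a proper regular map $\sigma:\mathcal M\to\mathbb R^K$ that is an isomorphism over $\{g\ne0\}$. Each point of $\mathcal M$ is the center of a Nash chart in which $g\circ\sigma$ is a monomial times a nowhere vanishing function.

**Artin–Mazur theorem** (Bochnak et al., 1998, Theorem 8.4.4). A Nash map on an open ball of $\mathbb R^d$ can be written as $\tilde a\circ\iota$, where $\tilde a$ is polynomial and $\iota$ is a Nash diffeomorphism onto an open subset of a nonsingular irreducible real algebraic set of dimension $d$.

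**Łojasiewicz inequality** (Bochnak et al., 1998, Corollary 2.6.7). If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_1^{-1}(0)\subset f_2^{-1}(0)$, then $|f_1|\ge c|f_2|^e$ for some $c>0$ and integer $e\ge1$.

Let $\Omega$ be the interior of $X$, and define the depth $\operatorname{dep}(x):=\operatorname{dist}(x,\mathbb R^K\setminus\Omega)$. Let $g$ be the product of the nonzero polynomials in a description of $X$. It vanishes on $\partial X$ and is Lipschitz on the convex hull of $X$, so

$$\operatorname{dep}(x)\ge c\,|g(x)|\qquad(x\in X). \tag{3}$$

The set $X\setminus\{g=0\}=\Omega\setminus\{g=0\}$ is open and nonempty. It is also dense in $X$. Indeed, any point of $X$ is joined to a point of this set by an analytic path in $X$, along which $g$ has only finitely many zeros.

Put $d:=K-1$ and $B:=[-1,1]^d$. Let $\mathcal O$ be the ring of real rational functions of $u\in\mathbb R^d$ whose denominators have no zero on $B$. An element of $\mathcal O$ with no zero on $B$ is a unit.

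A *branch* is a continuous function $y:B\to\mathbb R$ satisfying $Q(u,y(u))=0$ for some monic $Q\in\mathcal O[z]$ such that $Q(u,\cdot)$ has distinct complex roots for every $u\in B$. We write $\mathcal O[y]$ for the ring of functions on $B$ generated by $\mathcal O$ and $y$.

A *patch of order $m\ge1$* is a map $h:B\times[-1,1]\to\mathbb R^K$, analytic on a neighborhood of its domain, with two properties:

- **(P1)** $\operatorname{dep}(h(u,t))\ge c|t|^m$ for some $c>0$.
- **(P2)** For some branch $y$, we have $\partial_t^jh(\cdot,0)\in\mathcal O[y]^K$ for all $0\le j\le m$.

By (P1), a patch takes values in $\Omega$ when $t\neq0$, and in $X$ everywhere. Its *core* is the set of points that lie in the image of every continuous map $h'$ on $B\times[-1,1]$ satisfying $\|h'(u,t)-h(u,t)\|\le|t|^m$.

### B.2 AN ALGEBRAIC FORM FOR NASH MAPS

**Lemma 1.** *Let $a$ be a Nash map near $0\in\mathbb R^d$. There is a local analytic diffeomorphism $\kappa$ fixing $0$ such that, for every small $\eta>0$, the components of $u\mapsto a(\kappa(\eta u))$ belong to $\mathcal O[y]$ for a single branch $y$.*

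*Proof.* Write $a=\tilde a\circ\iota$ by the Artin–Mazur theorem, with algebraic set $V\subset\mathbb R^q$. Translate so that $\iota(0)=0$. The complexification $V_{\mathbb C}$ has dimension $d$ and is smooth at $0$.

We claim that a generic linear map $L:\mathbb C^q\to\mathbb C^d$ has two properties. Its restriction to $V_{\mathbb C}$ is a finite morphism, and every point of $\Gamma:=V_{\mathbb C}\cap\ker L$ is a smooth point at which this restriction has invertible differential.

The first property is Noether normalization, and the second is clear at $0$. Partition $V_{\mathbb C}\setminus\{0\}$ into its smooth locus and finitely many smooth pieces of smaller dimension. For $x$ in any one piece, the map $(x,L)\mapsto Lx$ is a submersion, since $x\ne0$. By generic smoothness, $0$ is a regular value of a generic $L$ on every piece. In particular, $\ker L$ misses the pieces of dimension less than $d$. This proves the claim. Real matrices are Zariski dense, so we may take $L$ real.

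Through $u=Lx$, the coordinate ring $\mathbb R[V]$ is a finite $\mathbb R[u]$-module. Its fiber over $0$ is the reduced finite set $\Gamma$. Let $\nu:=|\Gamma|$, and choose a real linear form $\ell$ that is injective on $\Gamma$. Then $1,\ell,\dots,\ell^{\nu-1}$ is a basis of $\mathbb R[V]/(u_1,\dots,u_d)$.

Let $\mathcal O_0$ be the local ring of rational functions defined at $u=0$. By Nakayama's lemma, the same elements generate $\mathbb R[V]\otimes_{\mathbb R[u]}\mathcal O_0$ over $\mathcal O_0$. Expanding $\ell^\nu$ and $\tilde a$ gives identities

$$Q(u,\ell)=0,\qquad \tilde a=A(u,\ell),$$

where $Q\in\mathcal O_0[z]$ is monic of degree $\nu$ and $A$ has components in $\mathcal O_0[z]$. The roots of $Q(0,\cdot)$ are the $\nu$ distinct numbers in $\ell(\Gamma)$.

Let $\chi$ be the local inverse of $L|_V$ at $0$. Set $\kappa:=\iota^{-1}\circ\chi$ and $y(u):=\ell(\chi(\eta u))$. For small $\eta$, the denominators in $Q$ and $A$ and the discriminant of $Q$ have no zero on $\eta B$. Hence $y$ is a branch, and $a(\kappa(\eta u))=A(\eta u,y(u))$. ∎

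### B.3 COVERING BY PATCHES

**Lemma 2.** *There are finitely many patches whose cores together contain a dense subset of $X$.*

*Proof.* Apply resolution to $g$. Take a chart centered at a point of $\sigma^{-1}(X)$, with a small box as its domain, and let $\phi(v)$ denote $\sigma$ in this chart.

On each open orthant of the box, $g\circ\phi$ and $\det D\phi$ have no zeros. The image of the orthant is connected and avoids $\partial X$, so it is either contained in $\Omega$ or disjoint from $X$. Call the orthant *inner* in the first case.

Fix an inner orthant, and change signs to make it the positive one. By the Łojasiewicz inequality, there is an integer $e\ge1$ such that

$$\operatorname{dep}(\phi(v))\ge c\,(\min_jv_j)^e,\qquad|\det D\phi(v)|\ge c\,(\min_jv_j)^e \tag{4}$$

for all small $v\ge0$. We treat the cone in which $v_K$ is the smallest coordinate. The other $K-1$ cones are handled by permuting coordinates.

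*The patch.* Put $m:=4e+4$ and

$$\psi(\zeta,t):=\phi\big(\zeta_1^2+t^2/2,\ \dots,\ \zeta_d^2+t^2/2,\ t^2\big).$$

Apply Lemma 1 to the Nash map $\zeta\mapsto(\partial_t^j\psi(\zeta,0))_{0\le j\le m}$. For a fixed small $\eta$, define

$$h(u,t):=\psi(\kappa(\eta u),\eta t).$$

Lemma 1 gives (P2). By (4), $\operatorname{dep}(h(u,t))\ge c|t|^{2e}\geq c|t|^m$, which gives (P1).

*Its core.* We show that the core contains $\phi(v)$ for all sufficiently small $v$ with $0<v_K=\min_jv_j$. Let $U$ be the closed ball of radius $v_K^{e+1}\le v_K/4$ around $v$. For $v'\in U$,

$$\tfrac34v_K\le v'_K\le\tfrac54v_K,\qquad v'_j-v'_K/2\ge v_K/8\quad(j\le d).$$

Therefore

$$t(v'):=\eta^{-1}\sqrt{v'_K},\qquad u(v'):=\eta^{-1}\kappa^{-1}\Big(\big(\sqrt{v'_j-v'_K/2}\,\big)_{j\le d}\Big)$$

define a continuous map from $U$ into $B\times[-1,1]$ when $v$ is small. It satisfies $h(u(v'),t(v'))=\phi(v')$.

Let $h'$ be any continuous map with $\|h'-h\|\le|t|^m$, and put $G(v'):=h'(u(v'),t(v'))$. Then $\|G-\phi\|\le Cv_K^{2e+2}$ on $U$. Consider

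$$\Theta(v'):=v'-D\phi(v)^{-1}\big(G(v')-\phi(v)\big).$$

By (4), $\|D\phi(v)^{-1}\|\le Cv_K^{-e}$. Taylor's theorem now gives

$$\|\Theta(v')-v\|\le Cv_K^{-e}\big(\|v'-v\|^2+v_K^{2e+2}\big)\le Cv_K^{e+2},$$

with $C$ independent of $v$ and $h'$. For small $v$, the map $\Theta$ thus sends $U$ into itself. Brouwer's theorem gives a fixed point $v'$, at which $G(v')=\phi(v)$. Hence $\phi(v)$ is in the core.

*A finite cover.* Each chart has finitely many inner orthants and cones. It therefore contains a smaller open box, with the same center, whose inner orthants are mapped into the union of finitely many cores. Since $\sigma$ is proper, finitely many of these smaller boxes cover $\sigma^{-1}(X)$.

Any point of the open set $X\setminus\{g=0\}$ equals $\phi(v)$ for some $v$ in one of these boxes. All nearby points $v'$ with nonzero coordinates lie in inner orthants. The union of the cores is therefore dense in $X\setminus\{g=0\}$, and hence in $X$. ∎

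Call a list of patches $h_1,\dots,h_N$ *linked* if, for each $i<N$, the sets $h_i(B\times\{1\})$ and $h_{i+1}(B\times\{-1\})$ lie in the same component of $\Omega$.

**Lemma 3.** *Every finite list of patches can be made linked by inserting finitely many patches.*

*Proof.* Each set $h_i(B\times\{\pm1\})$, for a fixed sign, is connected and lies in one component of $\Omega$. It suffices to link any two components.

Choose a point with $g\ne0$ in each, and join them by an analytic path $\alpha$ in $X$. The function $g\circ\alpha$ has finitely many zeros $t_1<\dots<t_l$, all in $(0,1)$. For small $\eta$, consider the maps

$$(u,t)\mapsto\alpha(t_j+\eta t),\qquad j=1,\dots,l.$$

By (3), each satisfies (P1), with $m$ the order of the zero $t_j$. Its derivatives at $t=0$ are constant in $u$, so (P2) holds with $y=0$. Away from the zeros, $\alpha$ stays in $\Omega$. These patches therefore link the two components. ∎

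### B.4 INTERPOLATION ALONG BRANCHES

**Lemma 4.** *Let $y_1,\dots,y_N$ be branches, and let $a_{ij}\in\mathcal O[y_i]^K$ for $0\le j\le m_i$. There are monic $Q_i\in\mathcal O[z]$, continuous functions $z_i:B\to[i-\frac18,i+\frac18]$, and $p\in\mathcal O[z]^K$ divisible by $z$, such that for every $u\in B$:*

*(a) $z_i(u)$ is a simple root of $Q_i(u,\cdot)$, and all its other complex roots have modulus greater than $N+2$;*

*(b) $\partial_z^jp(u,z_i(u))=a_{ij}(u)$ for $0\le j\le m_i$.*

*Proof.* Let $\tilde Q_i$ be a polynomial defining the branch $y_i$. By compactness of $B$, the distances from $y_i(u)$ to the other roots are bounded above and bounded away from zero.

Given $\epsilon_i>0$, choose a polynomial $q_i$ with $|q_i-y_i|\le\epsilon_i/8$ on $B$. Set

$$z_i:=i+\frac{y_i-q_i}{\epsilon_i},\qquad Q_i(u,z):=\epsilon_i^{-\deg\tilde Q_i}\,\tilde Q_i\big(u,\ q_i(u)+\epsilon_i(z-i)\big).$$

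Then $\mathcal O[z_i]=\mathcal O[y_i]$. As $\epsilon_i\to0$, the other roots of $Q_i$ tend to infinity uniformly on $B$. Choose $\epsilon_1,\dots,\epsilon_N$ successively so that their moduli exceed both $N+2$ and the moduli of all roots of the earlier $Q_l$. This gives (a), and $zQ_1\cdots Q_N$ has distinct complex roots for every $u\in B$.

The resultant of any two of $z,Q_1,\dots,Q_N$ consequently has no zero on $B$, so it is a unit of $\mathcal O$. These polynomials are therefore pairwise comaximal in $\mathcal O[z]$. For the same reason, there is $E_i\in\mathcal O[z]$ with $E_i\,\partial_zQ_i\equiv1\pmod{Q_i}$. The polynomial $E_iQ_i$ vanishes at $z=z_i(u)$ and has $z$-derivative $1$ there.

Fix $i$. We construct $p_i\in\mathcal O[z]^K$ satisfying (b) for this $i$ by induction on $j$, starting from zero. Suppose that the derivatives of order less than $j$ are correct. The correction needed in derivative $j$ belongs to $\mathcal O[z_i]^K$, so it equals $A(u,z_i(u))$ for some $A\in\mathcal O[z]^K$. Adding $A\,(E_iQ_i)^j/j!$ makes this correction and preserves the lower derivatives.

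Finally, the Chinese remainder theorem gives $p$ with $p\equiv0\pmod z$ and $p\equiv p_i\pmod{Q_i^{m_i+1}}$ for all $i$. ∎

### B.5 CONSTRUCTION OF THE POLYNOMIAL MAP

By Lemmas 2 and 3, take a linked list $h_1,\dots,h_N$, of orders $m_i$, whose cores together contain a dense subset of $X$. Apply Lemma 4 with $a_{ij}:=4^j\partial_t^jh_i(\cdot,0)$.

**A continuous model.** In the box $Z:=B\times[\frac12,N+1]$, consider the disjoint slabs

$$Z_i:=\{(u,z):|z-z_i(u)|\le\tfrac14\}.$$

On $Z_i$, use the coordinate $t:=4(z-z_i(u))$ and define $f(u,z):=h_i(u,t)$.

The maps $h_i(\cdot,1)$ and $h_{i+1}(\cdot,-1)$ are homotopic in $\Omega$, since $B$ is contractible and their images lie in one component. Use these homotopies to extend $f$ between the slabs. Before the first slab and after the last, extend it constantly in $z$. We obtain a continuous map $f:Z\to X$ that takes values in $\Omega$ away from the graphs of the $z_i$.

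**Approximation of the remainder.** Let $w:=z\prod_iQ_i^{m_i}$. By Lemma 4(a), its zeros in $Z$ are exactly these graphs, and

$$c|t|^{m_i}\le|w|\le C|t|^{m_i}\quad\text{on }Z_i. \tag{5}$$

Using (P1) on the slabs and compactness elsewhere, we get

$$\operatorname{dep}(f)\ge c|w|\quad\text{on }Z. \tag{6}$$

By Lemma 4(b) and Taylor's theorem, $\|f-p\|\le C|t|^{m_i+1}$ on $Z_i$. Hence $(f-p)/w$ extends continuously to $Z$, with value zero on the graphs. For any $\epsilon>0$, the Weierstrass theorem gives a polynomial map $q$ within $\epsilon$ of this extension. Then $\tilde F:=p+wq$ satisfies

$$\|\tilde F-f\|\le\epsilon|w|\quad\text{on }Z.$$

Take $\epsilon$ small. By (6), $\tilde F(Z)\subset X$. By (5), $\|\tilde F-h_i\|\le|t|^{m_i}$ on $Z_i$, so $\tilde F(Z_i)$ contains the core of $h_i$. The compact set $\tilde F(\bigcup_iZ_i)$ is thus dense in $X$, and

$$\tilde F\Big(\bigcup_iZ_i\Big)=\tilde F(Z)=X. \tag{7}$$

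**Removal of denominators.** The map $\tilde F$ belongs to $\mathcal O[z]^K$ and is divisible by $z$. Let $D_0(u)$ be a common denominator of its coefficients, chosen positive on $B$. Multiply $D_0$ by a sufficiently good polynomial approximation of $(1+\frac1{20N})/D_0$. This gives a polynomial multiple $D$ of $D_0$ with

$$1\le D\le1+\tfrac1{10N}\quad\text{on }B.$$

Since $\tilde F$ has no constant term in $z$, the map

$$F(u,z):=\tilde F(u,D(u)z)$$

is polynomial. The image of $B\times[\frac12,N+\frac12]$ under $(u,z)\mapsto(u,D(u)z)$ lies in $Z$. It contains $B\times[\frac58,N+\frac38]$, and therefore every slab. By (7),

$$F\big(B\times[\tfrac12,N+\tfrac12]\big)=X.$$

The domain is an affine image of $[0,1]^K$, which proves (ii). ∎

## C PROOFS OF THEOREM 2 AND COROLLARY 1

**Theorem 2.** Necessity was shown in Section 3.2. For sufficiency, Theorem 1 gives a polynomial map $F$ with $F([0,1]^K)=X$.

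The second iterate of $x\mapsto4x(1-x)$ maps both $(0,1)$ and $[0,1]$ onto $[0,1]$. After precomposing $F$ with it in each variable, we also have $F((0,1)^K)=X$. Proposition 1 now gives the required family.

With two actions and fewer than $K$ decision states, $\mathcal J$ is a polynomial image of a cube of dimension less than $K$. Such an image has empty interior. ∎

**Corollary 1.** Necessity in both parts follows because $\mathcal J$ is compact and semialgebraic.

Let $Y$ be nonempty, compact, and semialgebraic. We construct a return set $X$ with

$$Y\subset X\subset Y-\mathbb R^K_+. \tag{8}$$

The conditions of Theorem 2 are invariant under translation, so assume $Y\subset[1,R]^K$. Put

$$X:=\{x:0\le x\le y\text{ for some }y\in Y\}.$$

This set is compact and semialgebraic, and it contains $[0,1]^K$.

Given $x,x'\in X$, choose an integer $n\geq1$ with $2^{n-1}\ge R$ and let $\alpha(t):=(1-t)^nx+t^nx'$. If $x\le y\in Y$ and $0\le t\le\frac12$, then

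$$0\le\alpha(t)\le(1-t)y+t\,2^{1-n}R\,\mathbf 1\le y.$$

The case $t\ge\frac12$ is symmetric. Thus $X$ is connected by analytic paths, and Theorem 2 applies. By (8), $X$ and $Y$ have the same maximal points, which proves (i).

For (ii), let $\Phi$ be convex, Lipschitz, and semialgebraic. At each relative interior point of $\Delta_K$, it has a supporting affine function, which can be written as $\lambda\mapsto\lambda\cdot y$. The Lipschitz condition gives a uniform bound $\|y\|_\infty\le R$. The set

$$Y:=\{y\in[-R,R]^K:\lambda\cdot y\le\Phi(\lambda)\text{ for all }\lambda\in\Delta_K\}$$

is nonempty, compact, and semialgebraic. It satisfies $\max_{y\in Y}\lambda\cdot y=\Phi(\lambda)$ on the relative interior of $\Delta_K$, and hence everywhere by continuity. A return set satisfying (8) therefore has dual objective $\Phi$. ∎

## D PROOF OF PROPOSITION 2

**(i)** The argument parallels results on superlevel sets by Zeng et al. (2023). Under either convention, the map from policies to occupancy measures in environment $k$ is a continuous surjection from a compact set onto a convex polytope (Altman, 1999). In the finite-horizon case, occupancy measures are indexed by time.

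The fibers are convex, since an occupancy measure fixes the policy where it has positive mass and leaves it free elsewhere. Preimages of compact connected sets are therefore connected. Since $J_k$ is linear in the occupancy measure, $\{\pi:J_k(\pi)=c\}$ is connected, and so is its image in $\mathcal J$.

**(ii)** Let $b$ and $b'$ be the smallest and largest coordinates that occur in $Y$, and fix an integer $H\ge1$. A *label* is a pair $(k,y)\in[K]\times Y$. Two labels $(k,y)$ and $(l,y')$ *conflict* if $k\ne l$ and $y\ne y'$.

Give each conflict its own block of $H$ consecutive times and its own chain of $H$ states. Assign action $0$ to one of its two labels and action $1$ to the other.

In environment $k$, the process first moves to a private state, where the action selects some $y\in Y$. It then follows a path private to $(k,y)$, except during the blocks of conflicts involving that label. During such a block it traverses the conflict's chain, and any action other than the assigned one causes failure. The kernel is well defined because a conflict contains at most one label of environment $k$.

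Choose terminal rewards so that failure has discounted return $b$, and completing the path has discounted return $y_k$. Afterwards the process is absorbed with zero reward. Every other state occurs at only one time, so the two conventions give the same return set.

To attain $y\in Y$, select it in every environment and follow the assigned actions of the labels $(k,y)$. This is consistent because no two of these labels conflict. Hence $Y\subset\mathcal J$.

For an arbitrary policy, the completion probabilities of two conflicting labels have product at most $4^{-H}$, since $\pi(0\mid s)\pi(1\mid s)\le\frac14$ at each state of their chain. Call a label *viable* if its completion probability exceeds $2^{-H}$. No two viable labels conflict. Choose $y\in Y$ as follows.

- If at least two environments have viable labels, all viable labels have the same second component. Take that component.
- If only environment $k$ has viable labels, take one with the largest $y_k$.
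- If no label is viable, take any $y$.

Each label that is not viable earns at most $b+2^{-H}(b'-b)$. In all three cases,

$$J_k(\pi)\le y_k+2^{-H}(b'-b)\qquad\text{for every }k.$$

Taking $H$ large completes the proof. ∎
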